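\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\fA}{\mathfrak{A}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Agent-Wise Convergence Rates of Noisy Leader-Following Consensus under Jointly Rooted Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the leader-following protocol of Cheng, Wang, Ren, Hou and Tan for single-input linear agents with additive white communication noises. They bounded the mean square error by $\mathcal O(t^{-\beta})$ on a fixed digraph, for gains that are all of order $t^{-\beta}$ and have convergent ratios. Here the gains may be of different orders. The digraph may switch and be unbalanced, provided that its averages over successive time windows contain spanning trees rooted at the leader with uniformly positive weights. For windows of bounded length and links that are all noisy, three explicit conditions on the gains are proved necessary and sufficient for the following property: on every such topology consensus is reached, and the mean square error of each follower has exactly the order of its own gain. The exact almost sure order is found under the same conditions. In particular, gains of order $t^{-\beta_i}$ with arbitrary $\beta_i\in(0,1)$ give mean square errors $\Theta(t^{-\beta_i})$. This remains true for windows of length $\Theta(t^\gamma)$ if $0\le\gamma\le\min_i\beta_i$. If $\min_i\beta_i<\gamma\le1$ and there are at least two followers, consensus itself can fail.
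\end{abstract}

\section{Introduction}
Agents that hear each other through noisy links usually weight the received data by a decreasing gain, and this gain decides how accurately they agree. For first-order agents on a fixed graph, the approach was developed in \cite{HM,LZ09}. Convergence rates were studied in \cite{TL}, and almost sure consensus was related to the quantity $a(t)\log\int_0^ta$, where $a$ is the common gain, in \cite{ZLZ}. Under switching topologies, consensus was proved for balanced graphs in \cite{LZ10} and for unbalanced graphs in \cite{Huang}. Rates for balanced switching graphs with a common gain, allowing growing connectivity windows, were obtained in \cite{CWCY}. Linear agents with a common gain were treated in \cite{CHT,WCRHT}. The closest work is that of Cheng \emph{et al.} \cite{Cheng}, who gave each follower its own gain $a_i(t)$. Their Theorem 1 assumes a fixed digraph, gains of order $t^{-\beta}$ with one exponent $\beta\in(0,1)$, and convergent gain ratios. It gives the bound $\mathcal O(t^{-\beta})$ for the mean square error and a stretched exponential bound for the mean error.

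Gains of different orders are familiar in stochastic approximation. With two time scales, each iterate fluctuates at the order set by its own step size. This was shown by Konda and Tsitsiklis \cite{KT} for linear recursions and extended in \cite{MP,HLZ}; see \cite{Deb,KB} for more time scales. These analyses use a time-invariant mean field and a prescribed ordering of the step sizes. A switching network with independently chosen gains has neither.

This note improves Theorem 1 of \cite{Cheng} without changing the protocol. All links are assumed noisy, and the topology is only assumed jointly rooted in the sense of \eqref{eq:cut} below. Under three regularity conditions on the gains and one condition on the window lengths, Theorem \ref{thm:1} shows that follower $i$ has mean square error $\Theta(a_i(t))$, and gives the exact order of its almost sure envelope. The gain ratios may be unbounded, and the ranking of the gains may change infinitely often. Theorem \ref{thm:2} shows that the three gain conditions are necessary if the mean square conclusion is to hold on all topologies, even on all fixed ones. For power-law gains, Corollary \ref{cor:1} finds the critical growth exponent of the windows. For fixed graphs and gains with limiting ratios, possibly zero, Theorem \ref{thm:3} gives the exact exponent of the mean error.

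The proofs read a row of the transition matrix as a mass moving backward in time. This viewpoint is classical; see \cite{Huang,Peng} for related uses. Enlarging a set of agents one cut at a time is also standard in noise-free consensus \cite{Moreau}. The additional work here is to obtain estimates that are uniform in the gain ratios (Lemmas \ref{lem:exit} and \ref{lem:kernel}).

\noindent The notation is as follows. $E$ is the expectation and $\|\cdot\|_2$ the Euclidean norm. For a row vector $p$, $|p|$ is the sum of the moduli of its entries; for an interval $I$, $|I|$ is its length; $\#F$ is the cardinality of $F$. An index set used as a subscript of a vector or matrix selects a subvector or principal submatrix. The symbols $\mathcal O$ and $\Theta$ refer to $t\to\infty$, and $f\asymp g$ means that $f/g$ lies between two positive constants on the stated set. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the times or intervals considered.

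\section{Preliminaries}
Agent $0$ is the leader and $V=\{1,\dots,N\}$ is the set of followers. The link from agent $j$ to follower $i$ has weight $w_{ij}(t)\ge0$, with $w_{ii}=0$. The weights are deterministic, measurable and bounded, and the leader listens to nobody. Put
\[
d_i(t)=\sum\nolimits_{j=0}^Nw_{ij}(t),\qquad L(t)=\diag(d_1(t),\dots,d_N(t))-[w_{ij}(t)]_{i,j\in V}.
\]
Let $0=t_0<t_1<\cdots$ tend to infinity, and call $I_m=[t_m,t_{m+1}]$ a \emph{window}. The topology is \emph{jointly rooted} if there is $\delta>0$ such that
\begin{equation}\label{eq:cut}
\int_{I_m}\sum_{i\in S}\sum_{j\notin S}w_{ij}(t)\,dt\ge\delta|I_m|\qquad\text{for all $m$ and all nonempty }S\subseteq V.
\end{equation}
Sums over the complement of a set of followers always include the leader. Equivalently, in each window the links whose average weight exceeds some fixed positive number contain a spanning tree rooted at the leader. For windows of equal length this is the usual uniform joint connectivity. A fixed digraph with a spanning tree satisfies \eqref{eq:cut} for any windows.

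The agents and the protocol are those of \cite{Cheng}. Agent $i$ obeys
\[
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad i=0,\dots,N,
\]
with a deterministic initial state. Here $A$ is the companion matrix with last row $(\alpha_1,\dots,\alpha_n)$ and $B=(0,\dots,0,1)^T$. Follower $i$ receives $y_{ij}=x_j+\rho_{ij}\eta_{ij}$, where the $\eta_{ij}$ are independent $n$-dimensional standard white noises and the $\rho_{ij}$ are constant diagonal matrices. The inputs are $u_0=K_1x_0$ and
\begin{equation}\label{eq:protocol}
u_i(t)=K_1x_i(t)+a_i(t)\sum\nolimits_{j=0}^Nw_{ij}(t)K_2\big(y_{ij}(t)-x_i(t)\big),\qquad i\in V,
\end{equation}
with $K_1=(-\alpha_1,-\alpha_2-b_1,\dots,-\alpha_n-b_{n-1})$ and $K_2=(b_1,\dots,b_{n-1},1)$.

Three standing assumptions are made. First, all roots of $\chi(s)=s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1$ have negative real parts ($\chi=1$ if $n=1$). Second, the gains are deterministic, positive and measurable, and $a_i$ and $1/a_i$ are bounded on bounded intervals. Third, every $\rho_{ij}$ is nonzero; this is not used in any upper bound.

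\emph{Mean square leader-following consensus} means that $E\|\bar x_i(t)\|_2^2\to0$ for all $i\in V$, where $\bar x_i=x_i-x_0$. The matrix $A_c=A+BK_1$ has characteristic polynomial $s\chi(s)$. Hence $x_0$ is bounded, and consensus implies that all states have bounded second moments.

\section{Main Results}
As in \cite{Cheng}, let $z_i=K_2\bar x_i$ and $z=(z_1,\dots,z_N)^T$. Since $K_2A_c=0$ and $K_2B=1$,
\begin{equation}\label{eq:z}
dz=-\fA(t)L(t)z\,dt+\fA(t)\,dW,\qquad \fA=\diag(a_1,\dots,a_N).
\end{equation}
The components of $W$ are independent Gaussian martingales with variance rates $\sigma_i^2(t)=\sum_jw_{ij}^2(t)\|K_2\rho_{ij}\|_2^2$. The coefficients of $\chi$ are positive, so $cd_i^2\le\sigma_i^2\le C$.

For nonempty $F\subseteq V$, let $\Phi_F(t,s)$ be the transition matrix of $\dot\xi=-\fA_FL_F\xi$, and let $\Phi=\Phi_V$. The matrix $-\fA_FL_F$ has nonnegative off-diagonal entries and nonpositive row sums. So for $s\le t$, $\Phi_F(t,s)$ is nonnegative with row sums at most one, and $\Phi_{ii}(t,s)\ge\exp(-\int_s^td_ia_i)$. With $f_{ij}(t,s)=\Phi_{ij}(t,s)a_j(s)$, the It\^o isometry gives
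\begin{equation}\label{eq:var}
Ez(t)=\Phi(t,0)z(0),\qquad P_i(t):=\mathrm{Var}\,z_i(t)=\sum_{j\in V}\int_0^t\sigma_j^2(s)f_{ij}^2(t,s)\,ds.
\end{equation}

An \emph{$F$-flow ending at $t$} is a row vector $p(u)=p(t)\Phi_F(t,u)$, $0\le u\le t$, with $p(t)\ge0$. Its \emph{flux} is $f=(f_j)_{j\in F}$, where $f_j=a_jp_j$. It satisfies
\begin{equation}\label{eq:flow}
-\dot p_k=-d_kf_k+\sum\nolimits_{j\in F}f_jw_{jk},\qquad k\in F.
\end{equation}
The outflow from $S\subseteq F$ during an interval $I$ is $Q_S(I)=\int_I\sum_{j\in S}\sum_{k\notin S}f_jw_{jk}$. Summing \eqref{eq:flow} gives
\begin{equation}\label{eq:loss}
|p(v)|-|p(u)|=Q_F([u,v]),\qquad u\le v\le t.
\end{equation}

Write $a_F(t)=\min_{j\in F}a_j(t)$. The following conditions are considered.
\begin{enumerate}
\item[(C1):] $a_i(t)\to0$ for every $i\in V$.
\item[(C2):] There is $M\ge1$ such that $a_i(u)\le Ma_i(v)$ whenever $i\in V$ and $|\int_u^va_i|\le1$.
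\item[(C3):] For every nonempty $F\subseteq V$ and every $\varepsilon>0$ there is $M_\varepsilon$ such that
\[
a_F(s)\le M_\varepsilon\,a_F(t)\,e^{\varepsilon\int_s^ta_F},\qquad0\le s\le t.
\]
\item[(C4):] $\sup_m\int_{I_m}a_i<\infty$ for every $i\in V$.
\end{enumerate}
For windows of bounded length, (C4) follows from (C1).

\begin{remark}\label{rem:class}
The agents can meet (C1)--(C3) without any coordination. It suffices that $a_i=\Theta(1/\tau_i)$ for a positive $C^1$ function $\tau_i$ with $\tau_i\to\infty$ and $\dot\tau_i\to0$. Indeed, $\tau_F=\max_{i\in F}\tau_i$ is locally Lipschitz, $a_F\asymp1/\tau_F$ on $[0,\infty)$, and $|\frac{d}{dt}\log\tau_F|\le Ca_F\max_i|\dot\tau_i|$ almost everywhere. Integration gives (C2) and (C3). For (C2), it is enough that the $\tau_i$ are Lipschitz. Thus gains of the orders $t^{-\beta}$ with $0<\beta<1$, $1/\log t$ and $t^{-1}\log t$ may be mixed freely. Gains of order $1/t$ satisfy (C1) and (C2), but not (C3).
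\end{remark}

\begin{thm}\label{thm:1}
Let the topology be jointly rooted and let (C1), (C2) and (C4) hold. Then the following statements hold for all initial states and all $i\in V$.

\noindent\textbf{(I)} Protocol \eqref{eq:protocol} achieves mean square leader-following consensus, and $\|E\bar x_i(t)\|_2=\mathcal O(e^{-\lambda\int_0^ta_V})$ for some $\lambda>0$.

\noindent\textbf{(II)} If (C3) also holds, then $E\|x_i(t)-x_0(t)\|_2^2=\Theta(a_i(t))$.

\noindent\textbf{(III)} If (C3) also holds, then almost surely
\[
0<\limsup_{t\to\infty}\frac{\|x_i(t)-x_0(t)\|_2^2}{a_i(t)\log\int_0^ta_i}<\infty.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:transfer}, it suffices to prove each statement with $z_i$ in place of $\bar x_i$. The rates involved satisfy the hypothesis of that lemma, by (C1) in case (I), and by (C1) and (C3) with $F=\{i\}$ in the other cases.

\textbf{(I)} Lemma \ref{lem:exit}, applied to the rows of $\Phi$, gives
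\begin{equation}\label{eq:L1}
\sum\nolimits_j\Phi_{ij}(t,s)\le Ce^{-\lambda\int_s^ta_V},\qquad\sum\nolimits_j\int_0^tf_{ij}(t,s)\,ds\le C.
\end{equation}
The first bound gives the rate of the mean, and $\int_0^\infty a_V=\infty$ by Lemma \ref{lem:gain}. Fix $T$. The part of the integral in \eqref{eq:var} over $[0,T]$ tends to zero by the first bound. Since $f_{ij}(t,s)\le a_j(s)$, the part over $[T,t]$ is at most $C\sup_{s\ge T}\max_ja_j(s)$ by the second bound. Letting $T\to\infty$ shows that $P_i(t)\to0$.

\textbf{(II)} Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:Linf}
f_{ij}(t,s)\le Ca_i(t),\qquad0\le s\le t.
\end{equation}
Taking $s=0$ shows that $Ez_i(t)=\mathcal O(a_i(t))$. Moreover, \eqref{eq:var}, \eqref{eq:L1} and \eqref{eq:Linf} give $P_i(t)\le Ca_i(t)$.

For the lower bound, let $R\ge1$ bound the integrals in (C4). For large $t$, choose $s$ with $\int_s^ta_i=3R$. For $u\in[s,t]$, Lemma \ref{lem:gain} gives $a_i(u)\asymp a_i(t)$, and $\Phi_{ii}(t,u)\ge c$. The windows contained in $[s,t]$ contribute at least $R$ to $\int_s^ta_i$, so their total length is at least $c/a_i(t)$. On each of them, \eqref{eq:cut} with $S=\{i\}$ and the Cauchy--Schwarz inequality give $\int_{I_m}\sigma_i^2\ge c|I_m|$. Therefore
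\begin{equation}\label{eq:fresh}
P_i(t)\ge\int_s^t\sigma_i^2(u)f_{ii}^2(t,u)\,du\ge ca_i(t).
\end{equation}

\textbf{(III)} Define $s_m$ by $\int_0^{s_m}a_i=3Rm$. Given the noises up to time $s_{m-1}$, the variable $z_i(s_m)$ is Gaussian, with variance at least $ca_i(s_m)$ by \eqref{eq:fresh}. The conditional probability that $z_i^2(s_m)\ge ca_i(s_m)\log m$ is thus at least the probability that a standard normal variable exceeds $\sqrt{\log m}$. These probabilities have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, infinitely many of the events occur almost surely. This proves the lower bound.

For the upper bound, let $\zeta=z_i-Ez_i$ and $s_m\le s\le t\le s_{m+1}$. Set $f_{jl}(v,u)=0$ for $u>v$. The differential equation of $\Phi$ gives
\[
f_{il}(t,u)-f_{il}(s,u)=a_i(u)1_{\{l=i,\ s<u\le t\}}-\int_s^ta_i(v)\sum\nolimits_jL_{ij}(v)f_{jl}(v,u)\,dv.
\]
As a function of $u$, this difference has $L^1$ norm at most $C\int_s^ta_i$ by \eqref{eq:L1}. Its modulus is at most $Ca_i(s_m)$ by \eqref{eq:Linf}. Hence $X=\zeta/\sqrt{a_i(s_m)}$ satisfies
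\[
E(X(t)-X(s))^2\le C\int_s^ta_i,\qquad EX^2(t)\le C\qquad\text{on }[s_m,s_{m+1}].
\]
Two facts on continuous centered Gaussian processes on a compact interval are now used \cite[Ch.~2]{AT}. The Sudakov--Fernique inequality states that $E\sup X\le E\sup Y$ if no increment of $X$ has larger variance than the corresponding increment of $Y$. Taking for $Y$ a Brownian motion at time $C\int_{s_m}^ta_i$ gives $E\sup X\le C$. The Borell--TIS inequality states that $\Pr\{\sup X>E\sup X+x\}\le\exp(-x^2/(2\sup EX^2))$ for $x>0$. Applying both to $\pm X$ gives $\Pr\{\sup|X|>C\sqrt{\log m}\}\le2m^{-2}$ for $m\ge2$ and a suitable $C$. The Borel--Cantelli lemma finishes the proof, since $a_i\asymp a_i(s_m)$ on $[s_m,s_{m+1}]$ and $Ez_i=\mathcal O(a_i)$.
\end{proof}

The gain conditions in (II) cannot be weakened.

\begin{thm}\label{thm:2}
Let the gains be given, and let all agents start from the same state. Suppose that on every fixed weighted digraph with a spanning tree rooted at the leader, mean square leader-following consensus is reached and $E\|\bar x_i(t)\|_2^2=\Theta(a_i(t))$ for all $i\in V$. Then (C1)--(C3) hold.
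\end{thm}

\begin{proof}
Condition (C1) is immediate. Here $Ez_i^2=P_i$, which is continuous and positive for $t>0$. Nonnegativity of $\Phi$ gives $\Phi_{il}^2(t,u)\ge\sum_j\Phi_{ij}^2(t,s)\Phi_{jl}^2(s,u)$ for $u\le s\le t$. So by \eqref{eq:var},
\begin{equation}\label{eq:persist}
P_i(t)\ge\sum\nolimits_j\Phi_{ij}^2(t,s)P_j(s)\ge e^{-2d_i\int_s^ta_i}P_i(s).
\end{equation}
By (C1), Lemma \ref{lem:transfer} applies with $\phi(t)=P_i(\max\{t,1\})^{1/2}$, and it shows that $E\|\bar x_i\|_2^2=\Theta(P_i)$. Thus $P_i\asymp a_i$ on $[1,\infty)$ for each digraph. Since $a_i$ and $1/a_i$ are bounded on $[0,1]$, it suffices to verify (C2) and (C3) for times in $[1,\infty)$.

First let $w_{i0}=1$ for all $i$, with no other links. Then $\dot P_i=-2a_iP_i+\sigma_i^2a_i^2$, so $|\frac d{dt}\log P_i|\le Ca_i$. This gives (C2).

Next fix $F$ and $\varepsilon$. Choose $\omega\in(0,1/(N+2))$ such that $(1-(N+2)\omega)^{2M}\ge e^{-\varepsilon}$. Let $w_{j0}=\omega$ for all $j\in V$ and $w_{jl}=1$ for distinct $j,l\in F$, with no other links. Given $1\le s\le t$, choose $i\in F$ with $a_i(t)=a_F(t)$. Then $p(u)=(\Phi_{ij}(t,u))_{j\in F}$ is an $F$-flow.

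Cut $[s,t]$ into intervals on which $\min_{k\in F}\int a_k=1$ and a remainder on which this minimum is smaller. By Lemma \ref{lem:gain}(b), each full interval has $\int a_F\ge1/M$. So there are at most $1+M\int_s^ta_F$ pieces. On a piece $[u,v]$, choose $k\in F$ with $\int_u^va_k\le1$, so that $\int_u^vf_k\le|p(v)|$. Integrating \eqref{eq:flow} and using $d_k\le N$ gives
\[
\int_u^v\sum\nolimits_{j\ne k}f_j=p_k(u)-p_k(v)+d_k\int_u^vf_k\le(N+1)|p(v)|.
\]
Hence $Q_F([u,v])=\omega\int_u^v|f|\le(N+2)\omega|p(v)|$. By \eqref{eq:loss}, $|p(s)|^2\ge ce^{-\varepsilon\int_s^ta_F}$. Now \eqref{eq:persist} yields
\[
Ca_F(t)\ge P_i(t)\ge ca_F(s)|p(s)|^2\ge ca_F(s)e^{-\varepsilon\int_s^ta_F},
\]
which is (C3).
\end{proof}

For power laws, the window condition (C4) is sharp as well.

\begin{cor}\label{cor:1}
Let $a_i(t)=\Theta(t^{-\beta_i})$ with $\beta_i\in(0,1)$, and let $|I_m|=\Theta(t_m^\gamma)$ with $\gamma\in[0,1]$.

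\noindent\textbf{(I)} If $\gamma\le\min_i\beta_i$, then on every jointly rooted topology $E\|\bar x_i(t)\|_2^2=\Theta(t^{-\beta_i})$ for all $i$, and $\limsup_{t\to\infty}t^{\beta_i}\|\bar x_i(t)\|_2^2/\log t$ is almost surely positive and finite.

\noindent\textbf{(II)} If $\gamma>\min_i\beta_i$ and $N\ge2$, then mean square leader-following consensus fails for some jointly rooted topology and some initial state.
\end{cor}

\begin{proof}
Statement (I) follows from Theorem \ref{thm:1} and Remark \ref{rem:class}, since $\int_{I_m}a_i=\mathcal O(t_m^{\gamma-\beta_i})$.

For (II), suppose $\beta_1<\gamma$. Let $w_{10}$, $w_{12}$ and $w_{21}$ equal one in the first, second and last third of each window, respectively, and zero otherwise. Let $w_{j0}=1$ for $j\ge3$, with no other links. Then \eqref{eq:cut} holds with $\delta=1/3$. Take $\bar x_j(0)=B$ for all $j\in V$, so that $z_j(0)=1$ and $Ez(t)\ge0$.

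Let $\varepsilon_m=\exp(-\int a_1)<1$, where the integral is over the middle third of $I_m$. During the first two thirds $Ez_2$ is constant, and at their end $Ez_1\ge(1-\varepsilon_m)Ez_2(t_m)$. During the last third $Ez_2$ moves toward the constant $Ez_1$. Hence $Ez_2(t_{m+1})\ge(1-\varepsilon_m)Ez_2(t_m)$. For large $m$, $\varepsilon_m\le\exp(-ct_m^{\gamma-\beta_1})$ and $t_m\ge cm$. So $\sum_m\varepsilon_m<\infty$ and $\inf_mEz_2(t_m)>0$.
\end{proof}

On a fixed digraph, the decay exponent of the mean can be identified.

\begin{thm}\label{thm:3}
Let the digraph be fixed with a spanning tree rooted at the leader. Let $U$ consist of follower $i$ and all followers with a directed path to $i$. Let $h>0$ be measurable and locally bounded, with $h\to0$ and $\int_0^\infty h=\infty$. Suppose that $h/a_j\to\theta_j\in[0,\infty)$ for $j\in U$, with some $\theta_j>0$. Put $D=\diag(\theta_j)_{j\in U}$, and let $1/\lambda_i$ be the spectral radius of $L_U^{-1}D$. Then
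\[
\limsup_{t\to\infty}\frac{\log\|E\bar x_i(t)\|_2}{\int_0^th}\le-\lambda_i.
\]
If $z_j(0)>0$ for all $j\in U$, the ratio converges to $-\lambda_i$.
\end{thm}

\begin{proof}
Agents in $U$ listen only to $U\cup\{0\}$, so $Ez_U(t)=\Phi_U(t,0)z_U(0)$. The matrix $L_U$ is a nonsingular M-matrix. The Neumann series shows that $G=L_U^{-1}$ is nonnegative, with positive diagonal and positive $i$th row. In particular $0<\lambda_i<\infty$.

Let $0<\lambda<\lambda_i$. Choose $\varepsilon>0$ so that $\lambda GD_\varepsilon$ has spectral radius below one, where $D_\varepsilon=\diag(\theta_j+\varepsilon)$. The vector $v=\sum_{k\ge0}(\lambda GD_\varepsilon)^kG(1,\dots,1)^T$ is positive and satisfies $L_Uv\ge\lambda D_\varepsilon v$. Thus $\fA_UL_Uv\ge\lambda hv$ after some time $T$. Since $\Phi_U\ge0$, it follows that $\Phi_U(t,T)v\le e^{-\lambda\int_T^th}v$. Lemma \ref{lem:transfer} gives the upper bound.

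By the Perron--Frobenius theorem, there is a nonzero $v\ge0$ with $v=\lambda_iGDv$. Then $Dv\ne0$, so $v_i>0$. For any $\varepsilon>0$, $\fA_UL_Uv=\lambda_i\fA_UDv\le(\lambda_i+\varepsilon)hv$ after some time $T$. If $z_U(0)$ is positive, then $Ez_U(T)\ge cv$. Therefore $Ez_i(t)\ge cv_ie^{-(\lambda_i+\varepsilon)\int_T^th}$, which gives the lower bound.
\end{proof}

\begin{remark}
The mean square bound in \cite[Theorem 1]{Cheng} is the upper half of Corollary \ref{cor:1}(I) for a fixed graph and equal exponents. In that setting, \cite{Cheng} also assumes $a_j/h\to c_j>0$ for $h=\max_ja_j$, and bounds the mean through the smallest real part $\lambda_{\min}$ of the eigenvalues of $\diag(c_j)L$. The number $\lambda_i$ is then one of these eigenvalues, so $\lambda_i\ge\lambda_{\min}$ and Theorem \ref{thm:3} contains that bound too. Thus the mean error depends on the gains upstream, while under (C1)--(C4) the order of the mean square error does not.
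\end{remark}

\section{Analytical Examples}
Consider the chain $0\to1\to2$, whose two links are active alternately for one time unit each. The graph has no spanning tree at any instant. Let $a_1(t)=1/\log(e+t)$ and $a_2(t)=(1+t)^{-0.9}$. By Theorem \ref{thm:1}, follower $1$ has mean square error $\Theta(1/\log t)$, and with probability one its error does not tend to zero. Follower $2$ hears only follower $1$. Nevertheless, its mean square error is $\Theta(t^{-0.9})$, and its error tends to zero almost surely.

The second example shows that (C3) cannot be restricted to single agents. Let $a_j=1/\tau_j$, where the continuous functions $\tau_j$ are constant on $[0,1]$ and
\[
\tau_1(t)=\sqrt t+t\sin^2(\log t),\qquad\tau_2(t)=\sqrt t+t\cos^2(\log t),\qquad t\ge1.
\]
They are Lipschitz and tend to infinity, so (C1) and (C2) hold. For $1\le s\le t$,
\[
\log\frac{a_1(s)}{a_1(t)}-\varepsilon\int_s^ta_1=\int_{\log s}^{\log t}\frac{\frac12e^{-y/2}+\sin^2y+\sin2y-\varepsilon}{e^{-y/2}+\sin^2y}\,dy.
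\]
The integrand is bounded above, because its numerator is below $-\varepsilon/2$ whenever its denominator is small enough. For the same reason, its integral over $[y,y+\pi]$ tends to $-\infty$ as $y\to\infty$. So the right side is bounded above, and (C3) holds for $\{1\}$. The same argument applies to $\{2\}$. However, $a_{\{1,2\}}=\Theta(1/t)$ violates (C3). These gains therefore achieve consensus on every fixed digraph with a spanning tree, but by Theorem \ref{thm:2} the rates $\Theta(a_i)$ fail on at least one of them.

\section{Conclusions}
The fixed topology, the common decay exponent and the convergent gain ratios assumed in \cite{Cheng} can all be removed. With noisy links and windows of bounded length, (C1)--(C3) describe exactly the gains for which every follower converges in mean square at the order of its own gain on every jointly rooted topology. For gains of order $t^{-\beta_i}$ with $\beta_i\in(0,1)$ and at least two followers, the critical growth exponent of the windows is $\min_i\beta_i$. The constants in the rate estimates depend on the network and have not been optimized.

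\appendix

\begin{lemma}\label{lem:transfer}
One has $|z_i|\le C\|\bar x_i\|_2$ and $|Ez_i|\le C\|E\bar x_i\|_2$. If $Ez_i^2\to0$, then $E\|\bar x_i\|_2^2\to0$. Moreover, let $\phi>0$ be such that for every $\varepsilon>0$ there is $C_\varepsilon$ with $\phi(s)\le C_\varepsilon e^{\varepsilon(t-s)}\phi(t)$ for $0\le s\le t$. Then a bound $\mathcal O(\phi)$ on a sample path, the mean or the root mean square of $z_i$ implies the same bound for $\bar x_i$.
\end{lemma}
\begin{proof}
The first statement follows from $z_i=K_2\bar x_i$. The closed loop satisfies $d\bar x_i=A_c\bar x_i\,dt+B\,dz_i$. Hence $q=\bar x_i-Bz_i$ lies in $\ker K_2$ and solves $\dot q=A_cq+A_cBz_i$. The matrix $A_c$ maps $\mathbb R^n$ into the hyperplane $\ker K_2$, so its restriction to this hyperplane has characteristic polynomial $\chi$. Thus
\[
\bar x_i(t)=Bz_i(t)+e^{A_ct}q(0)+\int_0^te^{A_c(t-s)}A_cBz_i(s)\,ds,
\]
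where $e^{A_ct}q(0)$ and $e^{A_ct}A_cB$ are $\mathcal O(e^{-\nu t})$ for some $\nu>0$. The other statements follow from Minkowski's inequality, with $\varepsilon=\nu/2$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let (C2) hold, let $j\in V$, and let $I$ be a compact interval of positive length.
\begin{enumerate}
\item[(a)] If $\int_Ia_j\le R$, then $\sup_Ia_j\le M^{\lceil R\rceil}\inf_Ia_j\le M^{\lceil R\rceil}R/|I|$.
\item[(b)] If $\int_Ia_j\ge\kappa$ with $0<\kappa\le1$, then $a_j\ge\kappa/(M|I|)$ on $I$.
\item[(c)] For $u\ge s$, $1/a_j(u)\le M(1/a_j(s)+u-s)$. Consequently $\int_0^\infty a_F=\infty$ for every nonempty $F$.
\item[(d)] If $0\le u-s\le1/(2Ma_j(s))$, then $a_j(u)\le Ma_j(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), split $I$ into $\lceil R\rceil$ parts with integral at most one. For (b), each $u\in I$ lies in a subinterval with integral $\kappa$, on which $a_j\le Ma_j(u)$. For (c), use (C2) if $\int_s^ua_j\le1$ and (b) otherwise. In (d), statement (b) excludes $\int_s^ua_j\ge1$, so (C2) applies.
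\end{proof}

For an $F$-flow ending at $t$, a nonempty $H\subseteq F$ and $u\le v\le t$, variation of constants in \eqref{eq:flow} gives
\begin{equation}\label{eq:vc}
p_H(u)=p_H(v)\Phi_H(v,u)+\int_u^vg(r)\Phi_H(r,u)\,dr,\qquad g_k=\sum_{j\in F\setminus H}f_jw_{jk}\quad(k\in H).
\end{equation}

\begin{lemma}\label{lem:exit}
Let \eqref{eq:cut}, (C2) and (C4) hold. There are $\lambda,C>0$ such that for every nonempty $F\subseteq V$, every $F$-flow ending at $t$ and every $s\le t$,
\[
|p(s)|\le Ce^{-\lambda\int_s^ta_F}|p(t)|,\qquad\int_0^t|f|\le C|p(t)|.
\]
Consequently, in the setting of \eqref{eq:vc},
\begin{equation}\label{eq:local}
\int_u^v|f_H|\le C\Big(|p_H(v)|+\int_u^v|g|\Big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Part I: cutting time into cells.} Merging consecutive windows preserves \eqref{eq:cut}. By (C4) and Lemma \ref{lem:gain}(c), it may therefore be assumed that $1\le\max_j\int_{I_m}a_j\le R$ for all $m$ and some $R$. Adjacent windows $I,I'$ then have comparable lengths. Indeed, if $\int_Ia_j\ge1$, Lemma \ref{lem:gain} gives $c/|I|\le a_j\le C/|I'|$ at their common endpoint, and the roles of $I$ and $I'$ can be exchanged.

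A \emph{block} is a union of finitely many consecutive windows. For $H\subseteq V$ and $\kappa\in(0,1]$, a block $I$ is \emph{$(H,\kappa)$-long} if it has at least $2^{\#H}$ windows and $\int_Ia_j\ge\kappa$ for all $j\in H$. In Parts I--III, constants may depend on $\kappa$.

Let $H\ne\emptyset$. Cut a block, from right to left, into shortest $(H,\kappa)$-long blocks, called \emph{cells}. This leaves a remainder that is empty or not long. A cell ceases to be long when its first window is removed. Hence each cell, and also the remainder, has a \emph{slow index} $k\in H$ for which the integral of $a_k$ over it is at most $2^NR$. On a cell $J$, Lemma \ref{lem:gain}(b) gives
\begin{equation}\label{eq:cell}
a_j\ge c/|J|,\qquad j\in H.
\end{equation}
If the original block is long, it contains a cell. Apply Lemma \ref{lem:gain}(a) to the slow index of the remainder, and compare with \eqref{eq:cell} at the endpoint shared with the adjacent cell. This shows that the remainder is at most $C$ times as long as that cell. So the cells cover at least a fixed fraction of any long block.

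Split a cell $J$ into an earlier block $J^-$ and a later block $J^+$. Among the window endpoints that leave at least $2^{\#H-1}$ windows on each side, use one nearest to the midpoint of $J$. The interval between this point and the midpoint is covered by at most $2^{\#H-1}$ consecutive windows. Each of them is comparable in length with both windows adjacent to the splitting point. So this interval has length at most $C\min\{|J^-|,|J^+|\}$, and therefore $|J^\pm|\ge c|J|$. By \eqref{eq:cell}, both $J^\pm$ are $(H\setminus\{k\},\kappa')$-long, where $k$ is the slow index and $\kappa'\in(0,1]$ does not depend on $J$.

Now consider an $F$-flow defined on $J$, with $H\subseteq F$. Let $v$ be the right endpoint of $J$, and let $Y=\int_{J^+}\sum_{j\in F}f_jw_{jk}$ be the inflow into $k$ during $J^+$. Since $\int_Jd_ka_k\le C$, \eqref{eq:vc} for the set $\{k\}$ and \eqref{eq:cell} give
\begin{equation}\label{eq:store}
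f_k(u)\ge\frac{c}{|J|}\big(p_k(v)+Y\big),\qquad u\in J^-.
\end{equation}

\textbf{Part II: a sustained flux produces outflow.} Let $S\ne\emptyset$ and $H$ be disjoint subsets of $F$. Let $I\subseteq[0,t]$ be an $(H,\kappa)$-long block on which $f_j\ge\ell\ge0$ for all $j\in S$. The claim is that
\begin{equation}\label{eq:leak}
Q_{S\cup H}(I)\ge c\,\ell\,|I|.
\end{equation}
It is proved by induction on $\#H$, for all $S$ and $\kappa$ at once. For $H=\emptyset$ it follows from \eqref{eq:cut}. Otherwise, by Part I, it suffices to treat a single cell $J$. Let $k$ be its slow index and $H'=H\setminus\{k\}$. The induction hypothesis for $S$ and $H'$ on $J^+$ gives
\[
c\ell|J|\le Q_{S\cup H'}(J^+)\le Q_{S\cup H}(J^+)+Y.
\]
By \eqref{eq:store}, the induction hypothesis for $S\cup\{k\}$ and $H'$ on $J^-$ gives
\[
Q_{S\cup H}(J^-)\ge c\min\{\ell|J|,Y\}.
\]
Together these inequalities prove \eqref{eq:leak} for $J$.

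\textbf{Part III: a long block removes a fixed fraction of the mass.} The claim is that every $(F,\kappa)$-long block $J=[u,v]\subseteq[0,t]$ satisfies
\begin{equation}\label{eq:contract}
Q_F(J)\ge c|p(v)|.
\end{equation}
Use induction on $\#F$. Replacing $J$ by its last cell, assume that $J$ is a cell with slow index $k$, and put $F'=F\setminus\{k\}$. By \eqref{eq:vc}, $p_{F'}$ dominates the $F'$-flow that ends at $v$ with the value $p_{F'}(v)$. The induction hypothesis therefore gives
\[
c|p_{F'}(v)|\le Q_{F'}(J^+)\le Q_F(J^+)+Y.
\]
This holds trivially if $F'=\emptyset$. Next, \eqref{eq:store} and \eqref{eq:leak} with $S=\{k\}$ and $H=F'$ give $Q_F(J^-)\ge c(p_k(v)+Y)$. Combining the two bounds proves \eqref{eq:contract}.

\textbf{Part IV: conclusion.} Cut the largest block in $[0,t]$, if there is one, into $(F,1)$-cells. Together with the remainder and the incomplete last window, they divide $[0,t]$ into pieces. Each piece $J$ has an index $k\in F$ with $\int_Ja_F\le\int_Ja_k\le2^NR$. So $[s,t]$ contains at least $(2^NR)^{-1}\int_s^ta_F-3$ cells. By \eqref{eq:loss} and \eqref{eq:contract}, $|p|$ shrinks by a fixed factor across each cell, going backward. This proves the first inequality.

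The second inequality is proved by induction on $\#F$. Whenever it holds for all $H$-flows, \eqref{eq:vc} and Tonelli's theorem give \eqref{eq:local} for that $H$. On a piece $J=[u,v]$ with index $k$, one has $\int_Jf_k\le2^NR|p(v)|$. If $H=F\setminus\{k\}$ is nonempty, then \eqref{eq:local} holds for $H$ by induction, with $|g|\le Cf_k$. In either case $\int_J|f|\le C|p(v)|$. The values $|p(v)|$ decrease geometrically from right to left, apart from at most two pieces. Summing over the pieces completes the proof.
\end{proof}

\begin{lemma}\label{lem:kernel}
If \eqref{eq:cut} and (C2)--(C4) hold, then $\Phi_{ij}(t,s)a_j(s)\le Ca_i(t)$ for all $i,j\in V$ and $0\le s\le t$.
\end{lemma}

\begin{proof}
Fix $i$, $s$ and $t$. Let $p(u)$ be the $i$th row of $\Phi(t,u)$, and extend its flux by zero for $u>t$. Renumber the followers so that $a_1(s)\ge\dots\ge a_N(s)$. Only the ranking at this one time is used. Define
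\[
\mu_k=\sup_{r>0}\frac1r\int_s^{s+r}f_k,\qquad\Gamma_k=a_i(t)+\sum_{l>k}\mu_l.
\]
It suffices to prove
\begin{equation}\label{eq:step}
f_k(s)+\mu_k\le C\Gamma_k,\qquad k=1,\dots,N.
\end{equation}
Indeed, $\Gamma_N=a_i(t)$ and $\Gamma_{k-1}=\Gamma_k+\mu_k$, so \eqref{eq:step} gives $f_k(s)\le Ca_i(t)$ by downward induction.

Fix $k$, and put $H=\{1,\dots,k\}$ and $\theta=1/a_k(s)=1/a_H(s)$. Take $F=V$ in \eqref{eq:vc}. The definition of $\Gamma_k$ and Lemma \ref{lem:gain}(c) give
\begin{equation}\label{eq:in}
\int_s^v|g|\le C\Gamma_k(v-s),\qquad\frac1{a_H(v)}\le M(\theta+v-s),\qquad v\ge s.
\end{equation}
Let $u\in[s,t]$ and $\psi(v)=\exp(-\lambda\int_u^va_H)$ for $v\ge u$, with $\lambda$ from Lemma \ref{lem:exit}. This function decreases from one to zero. Condition (C3) with $\varepsilon=\lambda/2$ gives $\psi^{1/2}(v)\le Ca_H(v)/a_H(u)$. Hence
\begin{equation}\label{eq:psi}
\psi(t)\le\frac{Ca_H(t)}{a_H(u)},\qquad\int_u^\infty\psi\le\frac C{a_H(u)}\int_u^\infty a_H\psi^{1/2}\le\frac C{a_H(u)}.
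\end{equation}
By \eqref{eq:vc} and Lemma \ref{lem:exit},
\[
|p_H(u)|\le C|p_H(t)|\psi(t)+C\int_u^t|g|\psi.
\]
If $i\notin H$, the first term vanishes. If $i\in H$, then $a_H(t)\le a_i(t)\le\Gamma_k$, so this term is at most $C\Gamma_k/a_H(u)$. For the second term, Tonelli's theorem and \eqref{eq:in} give
\[
\int_u^\infty|g|\psi=\int_u^\infty\big(-\dot\psi(v)\big)\Big(\int_u^v|g|\Big)dv\le C\Gamma_k\Big(u-s+\int_u^\infty\psi\Big).
\]
With \eqref{eq:in} and \eqref{eq:psi}, it follows that
\begin{equation}\label{eq:mass}
|p_H(u)|\le C\Gamma_k(\theta+u-s),\qquad s\le u\le t.
\end{equation}

If $0\le u-s\le\theta/(2M)$, then $a_k(u)\le M/\theta$ by Lemma \ref{lem:gain}(d), so \eqref{eq:mass} gives $f_k(u)\le C\Gamma_k$. This bounds $f_k(s)$ and the averages in $\mu_k$ with $r\le\theta/(2M)$. If $r>\theta/(2M)$, put $v=\min\{s+r,t\}$. Then \eqref{eq:local}, \eqref{eq:in} and \eqref{eq:mass} give
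\[
\int_s^{s+r}f_k\le C\Big(|p_H(v)|+\int_s^v|g|\Big)\le C\Gamma_k(\theta+r)\le C\Gamma_kr.
\]
This proves \eqref{eq:step}. There are finitely many sets $H$, so the constants do not depend on the renumbering.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HM} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol. 48, pp. 134--161, 2009.
\bibitem{LZ09} T. Li and J.-F. Zhang, ``Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{TL} H. Tang and T. Li, ``Continuous-time stochastic consensus: Stochastic approximation and Kalman--Bucy filtering based protocols,'' \emph{Automatica}, vol. 61, 2015.
\bibitem{ZLZ} X. Zong, T. Li, and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises,'' \emph{Automatica}, vol. 99, 2019; arXiv:1602.00069.
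\bibitem{LZ10} T. Li and J.-F. Zhang, ``Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{Huang} M. Huang, ``Stochastic approximation for consensus: A new approach via ergodic backward products,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{CWCY} G. Chen, L. Y. Wang, C. Chen, and G. Yin, ``Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017; arXiv:1510.07021.
\bibitem{CHT} L. Cheng, Z.-G. Hou, and M. Tan, ``A mean square consensus protocol for linear multi-agent systems with communication noises and fixed topologies,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{WCRHT} Y. Wang, L. Cheng, W. Ren, Z.-G. Hou, and M. Tan, ``Seeking consensus in networks of linear agents: Communication noises and Markovian switching topologies,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
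\bibitem{Cheng} L. Cheng, Y. Wang, W. Ren, Z.-G. Hou, and M. Tan, ``On convergence rate of leader-following consensus of linear multi-agent systems with communication noises,'' arXiv:1508.06927, 2015.
\bibitem{KT} V. R. Konda and J. N. Tsitsiklis, ``Convergence rate of linear two-time-scale stochastic approximation,'' \emph{Ann. Appl. Probab.}, vol. 14, pp. 796--819, 2004.
\bibitem{MP} A. Mokkadem and M. Pelletier, ``Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms,'' \emph{Ann. Appl. Probab.}, vol. 16, 2006.
\bibitem{HLZ} Y. Han, X. Li, and Z. Zhang, ``Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation,'' arXiv:2401.03893.
\bibitem{Deb} R. Deb \emph{et al.}, ``Multi timescale stochastic approximation: Stability and convergence,'' arXiv:2112.03515.
\bibitem{KB} K. Kartikey and S. Bhatnagar, ``Finite-time analysis of multi-timescale stochastic optimization algorithms,'' arXiv:2603.29380.
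\bibitem{Peng} Y. Peng, ``Near-minimax-optimal rates for asynchronous TD learning with Markovian data,'' arXiv:2609.38880.
\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
\end{thebibliography}

\end{document}
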